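# A multiplicity result for strongly pseudomonotone quasi-variational inequalities with Coulomb friction constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** An existence theorem of Nguyen (Ric. Mat. 72:803–813, 2023) for strongly pseudomonotone quasi-variational inequalities is motivated by the discretized Coulomb friction model. We determine how far its conclusion is from uniqueness in this model, for every positive friction coefficient. For $N$ planar contacts and affine mappings with positive definite matrix, the largest possible number of isolated solutions lies between $(4^N+2)/3$ and $(4^N+2^N)/2$. The latter number is exactly the largest number of contact patterns that the strict solutions can have when the mapping is Lipschitz and strongly pseudomonotone. For $N\ge3$ spatial contacts, the largest number of regular solutions in the affine case lies between $6^{N-2}$ and $6^N$. The orders $4^N$ and $6^N$ are reached by symmetric matrices whose condition number is arbitrarily close to a value below which the solution is always unique.

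**Keywords** Quasi-variational inequalities · Strongly pseudomonotone · Coulomb friction · Number of solutions

**Mathematics Subject Classification** 47J20 · 49J40 · 74M10 · 90C33

## 1 Introduction and preliminaries

Given $F:\mathbb R^n\to\mathbb R^n$ and a mapping $K:\mathbb R^n\rightrightarrows\mathbb R^n$ with closed convex values, the quasi-variational inequality asks for a point $x\in K(x)$ with

$$\langle F(x),v-x\rangle\ge0\quad\text{for all }v\in K(x).\tag{1.1}$$

The mapping $F$ is strongly pseudomonotone on a set $C$ if, for some $\gamma>0$ and all $x,x'\in C$,

$$\langle F(x),x'-x\rangle\ge0\quad\Rightarrow\quad\langle F(x'),x'-x\rangle\ge\gamma\|x'-x\|^2 .$$

Extending a result of Kočvara and Outrata [11] on strongly monotone mappings, Nguyen obtained the following theorem.

**Theorem 1.1** [15, Theorem 2.2] *Let $C\subset\operatorname{dom}K$ be nonempty, closed and convex, with $K(C)\subset C$ and $\bigcap_{x\in C}K(x)\ne\emptyset$. Let $F$ be Lipschitz and strongly pseudomonotone on $C$. Assume that the projection of each point of $\mathbb R^n$ onto $K(x)$ is continuous in $x$ on an open set containing $C$. Then (1.1) has a solution.*

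The motivating application is the discretized Coulomb friction model [15, Example 2.2]. Fix a friction coefficient $\alpha>0$, a number $N$ of contacts and a dimension $d\in\{2,3\}$, and put $n=dN$. We split $x$ and $y=F(x)$ into blocks

$$x_i=(p_i,t_i),\qquad y_i=(g_i,s_i)\qquad\text{in }\mathbb R\times\mathbb R^{d-1},\quad i=1,\dots,N.$$

These are the normal force, the tangential force, the gap and the slip at contact $i$. Throughout the paper,

$$K(x)=\prod_{i=1}^N\{(p,t):p\ge0,\ \|t\|\le\alpha|p_i|\},\qquad C=\{x:p_1,\dots,p_N\ge0\}.\tag{1.2}$$

For $d=2$ this is the mapping in [15], with the sign of the normal coordinates reversed. For both values of $d$ it meets the assumptions on $K$ in Theorem 1.1, and (1.1) is equivalent to

$$p_i\ge0,\quad g_i\ge0,\quad p_ig_i=0,\quad\|t_i\|\le\alpha p_i,\quad\langle t_i,s_i\rangle=-\alpha p_i\|s_i\|\qquad(1\le i\le N).\tag{1.3}$$

The strongly pseudomonotone mappings of [15, Example 2.3] have the form

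$$F(x)=h(x)(Qx+q),\tag{1.4}$$

where $h$ is bounded below by a positive constant and $Q$ is positive definite, not necessarily symmetric. The factor $h$ has no effect on (1.3). For an arbitrary square matrix $A$, we write $\mathrm P(A,b)$ for problem (1.3) with $y=Ax+b$.

The solution of the discrete friction problem is unique when $\alpha$ is small enough [5, 12], and failure of uniqueness in models with one contact is classical [8, 10]. Continua of solutions are constructed in [6], and local uniqueness is studied in [7].

**Example 1.1** Let $d=2$, $N=1$, $\alpha=1$ and $F(p,t)=(p-2t+1,\,-2p+5t-4)$. The matrix of $F$ is symmetric positive definite, and the solutions are $(0,0)$, $(1,1)$ and $(3,2)$. Hence $N$ uncoupled copies have $3^N$ isolated solutions.

So the conclusion of Theorem 1.1 cannot be strengthened to uniqueness. We ask for the best bound on the number of solutions that can be added to it. We know of no earlier construction with more than $3^N$ isolated solutions in the class (1.4).

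We need some terminology. Each row of the following table consists of $d$ scalar equations and some strict inequalities, which together imply (1.3) at contact $i$.

| State | Equations | Inequalities |
|---|---|---|
| open | $x_i=0$ | $g_i>0$ |
| sticking | $y_i=0$ | $\Vert t_i\Vert<\alpha p_i$ |
| slipping | $g_i=0$, $\ \Vert t_i\Vert^2=\alpha^2p_i^2$, and $\det(t_i,s_i)=0$ if $d=3$ | $p_i>0$, $\ \langle t_i,s_i\rangle<0$ |

A solution is *strict* if every contact is in one of these states. A strict solution of $\mathrm P(A,b)$ is *regular* if its $dN$ equations have an invertible Jacobian with respect to $x$. Regular solutions are isolated, because the inequalities force all nearby solutions to satisfy the same equations.

For $d=2$, the *pattern* of a strict solution is the word $\omega\in\{O,S,+,-\}^N$ recording whether each contact is open, sticking, or slipping with $t_i=\pm\alpha p_i$. This linear equation may replace the quadratic one when checking regularity.

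We prove the following for every $\alpha>0$.

- For $d=2$ and Lipschitz strongly pseudomonotone $F$, the largest number of patterns is exactly $(4^N+2^N)/2$ (Theorem 2.2).
- For $d=2$ and $F$ of the form (1.4), the largest number of isolated solutions lies between $(4^N+2)/3$ and $(4^N+2^N)/2$ (Theorem 2.3).
- For $N\ge d$, there are symmetric positive definite problems with at least $4^{N-1}$ regular solutions if $d=2$, and at least $6^{N-2}$ if $d=3$. Their condition number can be arbitrarily close to the uniqueness bound of Lemma 1.2 below. For $d=3$, no affine problem has more than $6^N$ regular solutions (Theorem 2.4).

Several ideas come from the theory of long parametric paths. Our triangular systems with geometric scales are modelled on Murty's examples for linear complementarity problems [14], of which Fathi [3] gave symmetric versions. Cutting a long path by a hyperplane to obtain many equilibria is the device used for rank-one games in [1]. The exclusion of opposite sign patterns has an analogue in the bound of Mairal and Yu [13] for the Lasso path.

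We close this section with two auxiliary lemmas and two classical facts.

**Lemma 1.1**

(a) *Any finite family of regular solutions of $\mathrm P(A,b)$ persists, with the same states and patterns, under small changes of $(A,b)$.*

(b) *Let $D$ multiply each block $x_i$ by a positive number, and let $D'$ multiply each $g_i$ and each $s_i$ by a positive number. Then $x\mapsto Dx$ carries the regular solutions of $\mathrm P(A,b)$ onto those of $\mathrm P(D'AD^{-1},D'b)$, and preserves states and patterns. If $D$ also multiplies all the $t_i$ by $\beta>0$, the same holds with the new friction coefficient $\beta\alpha$.*

*Proof* Part (a) follows from the implicit function theorem. In (b), every equation and inequality in the table is multiplied by a positive constant. □

For a symmetric positive definite matrix $Q$, let $\operatorname{cond}Q$ be the ratio of its largest to its smallest eigenvalue. Set

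$$\kappa_\alpha=\frac{\sqrt{1+\alpha^2}+1}{\sqrt{1+\alpha^2}-1}>1 .$$

The next lemma rests on the angle estimate behind Wachsmuth's uniqueness result for moving sets [16].

**Lemma 1.2** *If $Q$ is symmetric positive definite and $\operatorname{cond}Q<\kappa_\alpha$, then $\mathrm P(Q,q)$ has exactly one solution for every $q$.*

*Proof* A solution exists by Theorem 1.1. Let $x,x'$ be solutions, and write $\Delta$ for differences. By (1.3), $\Delta p_i\,\Delta g_i\le0$ and

$$\langle\Delta t_i,\Delta s_i\rangle\le-\alpha(p_i-p_i')(\|s_i\|-\|s_i'\|)\le\alpha|\Delta p_i|\,\|\Delta s_i\|.$$

Therefore

$$\langle\Delta x_i,\Delta y_i\rangle\le\min\{\alpha|\Delta p_i|,\|\Delta t_i\|\}\,\|\Delta s_i\|\le\frac{\alpha}{\sqrt{1+\alpha^2}}\|\Delta x_i\|\,\|\Delta y_i\|.$$

By the Cauchy–Schwarz inequality, the same bound holds for $\Delta x$ and $\Delta y=Q\Delta x$. On the other hand, the Kantorovich inequality gives

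$$\langle\Delta x,Q\Delta x\rangle\ge\frac{2\sqrt\kappa}{1+\kappa}\|\Delta x\|\,\|Q\Delta x\|,\qquad\kappa=\operatorname{cond}Q.$$

The factor on the right is strictly decreasing for $\kappa\ge1$, and it equals $\alpha/\sqrt{1+\alpha^2}$ at $\kappa_\alpha$. Hence $\Delta x=0$. □

**Theorem 1.2** (Kirszbraun [9]) *A Lipschitz mapping from a subset of $\mathbb R^n$ into $\mathbb R^n$ extends to $\mathbb R^n$ with the same Lipschitz constant.*

**Theorem 1.3** (Bézout; see [2, 4]) *A system of $n$ real polynomial equations in $n$ unknowns, of degrees at most $m_1,\dots,m_n$, has at most $m_1\cdots m_n$ solutions at which its Jacobian is invertible.*

## 2 Main results

We begin with uniquely solvable problems whose solution depends on a parameter in a very complicated way. We then count solutions. The parametric construction is used again in Theorem 2.4, where the parameters become the normal forces at additional contacts.

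### 2.1 Parametric friction problems

The building block is a single contact whose matrix is not positive definite.

**Lemma 2.1** *There exist $U,V\in\mathbb R^{d\times(d-1)}$ and $b\in\mathbb R^d$ such that the one-contact problem $\mathrm P(I-UV^T,b)$ has $2d$ regular solutions. For $d=2$ their patterns are $O,S,+,-$.*

*Proof* We need a matrix $A$ with $\operatorname{rank}(I-A)=d-1$. Similarity preserves this rank, so by Lemma 1.1(b) with $D'=D$ we may assume $\alpha=1$. For $d=3$, write $x=(p,\xi,\zeta)$ and take

$$A=\begin{pmatrix}-2&1&0\\-9&4&0\\0&0&-1\end{pmatrix},\qquad b=\begin{pmatrix}6\\27\\0\end{pmatrix}.$$

Then $I-A$ has rank two and $A$ is invertible. The point $0$ is a regular open solution, and $(3,0,0)$ is a regular sticking solution.

On the plane $g=0$ we have $p=3+\xi/2$ and $s=(-\xi/2,-\zeta)$. Thus $\langle t,s\rangle<0$ there whenever $t\ne0$, and the remaining slip equations are

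$$\xi^2+\zeta^2-(3+\xi/2)^2=0,\qquad\xi\zeta=0.$$

Their solutions are $(6,0)$, $(-2,0)$ and $(0,\pm3)$, all with $p>0$. The Jacobian determinant $(3\xi/2-3)\xi-2\zeta^2$ takes the nonzero values $36$, $12$ and $-18$ at these points.

For $d=2$, delete the third row and column of $A$ and the third entry of $b$. Now $I-A$ has rank one and $\det A=1$. The points $(0,0)$, $(3,0)$, $(6,6)$ and $(2,-2)$ are solutions with patterns $O,S,+,-$. The last two are regular because $A_{11}\pm A_{12}\neq0$. □

Taking $k$ uncoupled copies of this block gives $(2d)^k$ solutions, with a matrix that differs from the identity in rank $(d-1)k$. The next result shows that rank $d-1$ suffices for every $k$, after an arbitrarily small symmetric change of the identity.

**Proposition 2.1** *Let $k\ge1$ and $\delta>0$. There exist a symmetric matrix $G$ of order $dk$ with $\|G-I\|<\delta$, matrices $\mathcal U,\mathcal V\in\mathbb R^{dk\times(d-1)}$ and a vector $c$ such that $\mathrm P(G-\mathcal U\mathcal V^T,c)$ has at least $(2d)^k$ regular solutions. For $d=2$ all $4^k$ patterns occur among them.*

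*Proof* Take $U,V,b$ from Lemma 2.1 and set $E=UV^T$. For $\rho>0$, define the blocks

$$G_{ii}=I,\qquad G_{ij}=G_{ji}^T=\rho^{j-i}E\quad(i<j),\qquad\mathcal U_i=\rho^{-i}U,\qquad\mathcal V_i=\rho^iV.$$

Then $G$ is symmetric and tends to $I$ as $\rho\to0$.

The $(i,j)$ block of $\mathcal U\mathcal V^T$ is $\rho^{j-i}E$. Hence $T=G-\mathcal U\mathcal V^T$ is block lower triangular, with diagonal blocks $I-E$. Let $D=\operatorname{diag}(\rho^2I,\rho^4I,\dots,\rho^{2k}I)$. For $i>j$,

$$(DTD^{-1})_{ij}=\rho^{3(i-j)}E^T-\rho^{i-j}E\longrightarrow0\qquad(\rho\to0).$$

So $DTD^{-1}$ tends to $\operatorname{diag}(I-E,\dots,I-E)$. With the vector $\bar b=(b,\dots,b)$, the limit problem has a regular solution for every $k$-tuple of solutions from Lemma 2.1. By Lemma 1.1(a), these persist in $\mathrm P(DTD^{-1},\bar b)$ for small $\rho$. Lemma 1.1(b) transfers them to $\mathrm P(T,c)$ with $c=D^{-1}\bar b$. □

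**Theorem 2.1** *Let $d=2$, $N\ge1$ and $\delta>0$. There exist a symmetric matrix $Q$ with $\|Q-I\|<\delta$ and vectors $q,u$ with the following properties. For each $\lambda\in\mathbb R$, the problem $\mathrm P(Q,q+\lambda u)$ has exactly one solution $x(\lambda)$. Each of the $4^N$ patterns is the pattern of $x(\lambda)$ for some $\lambda$.*

*Proof* We may assume that $\delta<1$ and $(1+\delta)/(1-\delta)<\kappa_\alpha$. Apply Proposition 2.1 with $k=N$, and put $Q=G$, $q=c$ and $u=\mathcal U$. Lemma 1.2 gives unique solvability. Every solution $x$ of $\mathrm P(G-\mathcal U\mathcal V^T,c)$ solves $\mathrm P(Q,q+\lambda u)$ with $\lambda=-\mathcal V^Tx$. □

**Remark 2.1** A continuation method that follows every change of pattern along a straight load path may therefore meet $4^N-1$ changes. This happens for any positive friction coefficient, with a matrix arbitrarily close to the identity.

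### 2.2 Multiplicity results

At a fixed load, only about half of the patterns can occur. For the class of mappings in Theorem 1.1 the exact number is as follows.

**Theorem 2.2** *Let $d=2$ and $N\ge1$.*

(i) *If $F$ is strongly pseudomonotone on $C$, the strict solutions of (1.1) have at most $(4^N+2^N)/2$ different patterns.*

(ii) *Equality holds for some Lipschitz and strongly monotone $F:\mathbb R^{2N}\to\mathbb R^{2N}$.*

(iii) *If $F$ has the form (1.4), the solution set is a union of at most $(4^N+2^N)/2$ convex sets.*

*Proof* (i) The pairs $(x_i,y_i)$ satisfying (1.3) form the union of the four convex polyhedra

$$\Gamma_O=\{x_i=0,\ g_i\ge0\},\qquad\Gamma_S=\{y_i=0,\ |t_i|\le\alpha p_i\},$$

$$\Gamma_\pm=\{g_i=0,\ p_i\ge0,\ t_i=\pm\alpha p_i,\ \pm s_i\le0\}.$$

For a word $\omega$, let $X_\omega$ be the set of all $x$ with $(x_i,y_i)\in\Gamma_{\omega_i}$ for every $i$. The solution set is the union of the sets $X_\omega$. Let $\bar\omega$ be the word obtained from $\omega$ by exchanging $+$ and $-$. We claim that

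$$x\in X_\omega,\quad x'\in X_{\bar\omega}\quad\Rightarrow\quad x=x'.\tag{2.1}$$

The term $\langle y_i,x_i'-x_i\rangle$ vanishes if $\omega_i\in\{O,S\}$. If $\omega_i=\pm$, it equals $\mp\alpha s_i(p_i+p_i')\ge0$. Thus $\langle F(x),x'-x\rangle\ge0$, and by symmetry $\langle F(x'),x-x'\rangle\ge0$. Strong pseudomonotonicity gives $\gamma\|x-x'\|^2\le0$, which proves (2.1).

A strict solution has only one pattern. Hence at most one word from each set $\{\omega,\bar\omega\}$ occurs as a pattern. Exactly $2^N$ words satisfy $\omega=\bar\omega$, so there are $(4^N+2^N)/2$ such sets.

(ii) For $0\le\theta<1$, consider the following pairs $(x_i;y_i)$, each in the strict state indicated:

$$z^O=(0,0;\ \alpha,-3),\qquad z^S=(3,2\alpha;\ 0,0),$$

$$z^+_\theta=(1+\theta,\alpha(1+\theta);\ 0,\theta-1),\qquad z^-=(1,-\alpha;\ 0,1).$$

For $z=(x_i;y_i)$ and $z'=(x_i';y_i')$, put $[z,z']=\langle x_i-x_i',y_i-y_i'\rangle$. Then

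$$\begin{aligned}[z^O,z^S]&=3\alpha,&[z^O,z^+_\theta]&=\alpha(1+\theta)^2,\\ [z^S,z^+_\theta]&=\alpha(1-\theta)^2,&[z^+_\theta,z^+_{\theta'}]&=\alpha(\theta-\theta')^2.\end{aligned}\tag{2.2}$$

Let $\Omega$ consist of the words that contain no sign or whose first sign is $+$. It has $(4^N+2^N)/2$ elements. Choose distinct numbers $\theta_\omega\in[0,1)$ for $\omega\in\Omega$. Given $\tau>0$, define $x^\omega$ and $y^\omega$ by

$$(x_i^\omega;y_i^\omega)=\tau^iz^{\omega_i},$$

where $z^+$ stands for $z^+_{\theta_\omega}$.

Let $\omega\ne\omega'$ belong to $\Omega$, and let $i$ be the first index at which they do not carry the same letter from $\{O,S\}$. Neither word has the letter $-$ at $i$. By (2.2),

$$\langle x^\omega-x^{\omega'},y^\omega-y^{\omega'}\rangle=\tau^{2i}\big(a+O(\tau^2)\big)$$

with $a>0$. Fix $\tau$ so small that all these finitely many inner products are positive.

For small $\eta>0$, the mapping $x^\omega\mapsto x^\omega-\eta y^\omega$ then has a Lipschitz constant $\ell<1$. Extend it by Theorem 1.2 to a mapping $T$ on $\mathbb R^{2N}$, and set $F=(I-T)/\eta$. This mapping is Lipschitz and strongly monotone with modulus $(1-\ell)/\eta$. Since $F(x^\omega)=y^\omega$, each $x^\omega$ is a strict solution with pattern $\omega$.

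(iii) We may take $h=1$, and then every $X_\omega$ is convex. If $X_\omega$ and $X_{\bar\omega}$ are both nonempty, (2.1) shows that they are the same singleton. So $X_\omega\cup X_{\bar\omega}$ is always convex. □

The interpolation in (ii) says nothing about affine mappings, which have only $O(N^2)$ coefficients. Our main result shows that they still attain the bound up to a factor tending to $3/2$.

**Theorem 2.3** *Let $d=2$, $\alpha>0$ and $N\ge1$. Let $M_N$ be the largest number of isolated solutions of (1.1) over all $F$ of the form (1.4). Then*

$$\frac{4^N+2}{3}\le M_N\le\frac{4^N+2^N}{2}.$$

*The lower bound holds even if $Q$ is required to be symmetric and only regular solutions are counted.*

*Proof* A convex set of solutions that contains an isolated solution is a singleton. So the upper bound follows from Theorem 2.2(iii). For the lower bound we construct a triangular problem and then make it symmetric.

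*Step 1: the triangular problem.* Assume for now that $\alpha=1$, and let $R=8N$. Introduce the affine functions

$$w_i=1-2\sum_{j<i}t_j\quad(1\le i\le N+1),\qquad p_{N+1}:=w_{N+1}.$$

Define $y=Ax+b$ by

$$s_i=t_i-w_i=-t_i-w_{i+1},\qquad g_i=\sum_{j=i+1}^{N+1}(R^jp_j-1)\qquad(1\le i\le N).\tag{2.3}$$

At $x=0$ we have $g_i=R^{N+1}-(N+1-i)>0$. Thus $0$ is a regular solution with every contact open.

Now let $\omega$ be a word whose first letter other than $O$ is $+$. There are $\sum_{i=1}^N4^{N-i}=(4^N-1)/3$ such words. We show that each of them is the pattern of a regular solution.

*Step 2: the equations of $\omega$.* Let $i_1<\dots<i_k$ be the indices with $\omega_i\ne O$, and put $i_{k+1}=N+1$. At the other contacts, $p_j=t_j=0$. The equations $g_{i_1}=\dots=g_{i_k}=0$ are therefore equivalent to

$$p_{i_{l+1}}=(i_{l+1}-i_l)R^{-i_{l+1}}\qquad(1\le l\le k).\tag{2.4}$$

They determine $p_{i_2},\dots,p_{i_k}$ and $w_{N+1}$. For $j=N,N-1,\dots,i_1+1$, the remaining equation at contact $j$ gives

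$$t_j=\begin{cases}0&\text{if }\omega_j=O,\\-w_{j+1}&\text{if }\omega_j=S,\\ \pm p_j&\text{if }\omega_j=\pm,\end{cases}\qquad\text{and then}\quad w_j=w_{j+1}+2t_j.\tag{2.5}$$

The contacts before $i_1$ are open, so $w_{i_1}=1$. Since $\omega_{i_1}=+$, we obtain

$$p_{i_1}=t_{i_1}=(1-w_{i_1+1})/2.\tag{2.6}$$

Conversely, (2.4)–(2.6) define a point that satisfies all the equations. Thus the square linear system of $\omega$ has exactly one solution, and its matrix is invertible.

*Step 3: the inequalities of $\omega$.* By (2.4), we have $R^{-j}\le p_j\le NR^{-j}$ for $j\in\{i_2,\dots,i_{k+1}\}$. By (2.5), $|w_j|\le|w_{j+1}|+2NR^{-j}$ for $i_1<j\le N$. It follows that

$$|w_{j+1}|\le2N\sum_{m>j}R^{-m}\le4NR^{-j-1}=\tfrac12R^{-j}\qquad(i_1\le j\le N).$$

In particular $|w_{i_1+1}|\le1/16$, and (2.6) gives $p_{i_1}\ge15/32$. Hence

$$|w_{j+1}|<p_j\qquad\text{for }j=i_1,\dots,i_k.$$

At a sticking contact, this says that $|t_j|<p_j$. At a slipping contact, it gives $p_j>0$ and $t_js_j=-t_j^2-t_jw_{j+1}<0$.

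At an open contact with $i_l<j<i_{l+1}$, we have $g_j=g_{i_l}+(j-i_l)>0$. At an open contact with $j<i_1$, we have

$$g_j=R^{i_1}p_{i_1}-(i_1-j)\ge\tfrac{15}{4}N-N>0.$$

Counting also $x=0$, we have found $(4^N+2)/3$ regular solutions of $\mathrm P(A,b)$.

*Step 4: symmetrization.* Order the coordinates of $x$ as $t_1,\dots,t_N,p_N,\dots,p_1$, and order those of $y$ correspondingly. By (2.3), $A$ is then lower triangular with nonnegative diagonal. Passing to an arbitrary $\alpha$ by Lemma 1.1(b) only multiplies some columns by $1/\alpha$. By Lemma 1.1(a), we may also add a small positive multiple of $I$ to $A$. So we may assume that $A$ is lower triangular with positive diagonal.

For $\rho>0$, define

$$Q_{ml}=Q_{lm}=\rho^mA_{ml}\quad(1\le l\le m\le2N),\qquad D=\operatorname{diag}(\rho,\rho^2,\dots,\rho^{2N}).$$

For $l<m$, the $(l,m)$ entry of $D^{-1}Q$ is $\rho^{m-l}A_{ml}$, and that of $D^{-1/2}QD^{-1/2}$ is $\rho^{(m-l)/2}A_{ml}$. Hence, as $\rho\to0$,

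$$D^{-1}Q\to A,\qquad D^{-1/2}QD^{-1/2}\to\operatorname{diag}(A_{11},\dots,A_{2N,2N}).$$

For small $\rho$, the second limit shows that $Q$ is positive definite. The first limit and Lemma 1.1(a) give at least $(4^N+2)/3$ regular solutions of $\mathrm P(D^{-1}Q,b)$. By Lemma 1.1(b), they are regular solutions of $\mathrm P(Q,Db)$. □

**Remark 2.2** The upper bound equals $3$ for $N=1$, so uncoupled contacts never give more than $3^N$ isolated solutions. The lower bound exceeds $3^N$ from $N=4$ on, where it equals $86$. We have not determined the asymptotic constant: the theorem only places the limit points of $M_N/4^N$ in $[1/3,1/2]$.

The matrices from Step 4 are badly conditioned. The next theorem shows that this is not what causes the growth, and it also covers spatial friction. It should be compared with Lemma 1.2.

**Theorem 2.4** *Let $d\in\{2,3\}$, $\alpha>0$ and $N\ge d$.*

(i) *For every $\kappa>\kappa_\alpha$, there exist a symmetric positive definite $Q$ with $\operatorname{cond}Q<\kappa$ and a vector $q$ such that $\mathrm P(Q,q)$ has at least $(2d)^{N-d+1}$ regular solutions.*

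(ii) *If $d=3$, no problem $\mathrm P(A,b)$ has more than $6^N$ regular solutions.*

*Proof* (i) The matrix

$$H=\frac1{\alpha\sqrt{1+\alpha^2}}\begin{pmatrix}\alpha^2&-\alpha\\-\alpha&\alpha^2+2\end{pmatrix}\tag{2.7}$$

satisfies $H_{11}+\alpha H_{12}=0$. Its eigenvalues $(\sqrt{1+\alpha^2}\pm1)/\alpha$ have product $1$ and ratio $\kappa_\alpha$.

Put $r=d-1$ and $k=N-r$, and take $G,\mathcal U,\mathcal V,c$ from Proposition 2.1 for a small $\delta$. Let $Z$ be a set of $(2d)^k$ regular solutions of $\mathrm P(G-\mathcal U\mathcal V^T,c)$.

Denote the forces at the first $k$ contacts by $z\in\mathbb R^{dk}$. For the last $r$ contacts, let $\pi\in\mathbb R^r$ collect the normal forces and $\xi\in\mathbb R^r$ the first tangential components. If $d=3$, let $\zeta\in\mathbb R^r$ collect the second tangential components. If $d=2$, omit $\zeta$ throughout. With $W=(\mathcal U-\mathcal V)/\alpha$ and $e=(1,\dots,1)\in\mathbb R^r$, define $F(x)=Qx+q$ by

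$$\begin{aligned}
F_z&=Gz+\varepsilon\mathcal V\pi+\varepsilon W\xi+c-\varepsilon R\,\mathcal Ue,\\
F_\pi&=\varepsilon\mathcal V^Tz+(H_{11}+\varepsilon^2)\pi+H_{12}\xi-\varepsilon^2Re,\\
F_\xi&=\varepsilon W^Tz+H_{12}\pi+H_{22}\xi-R'e,\\
F_\zeta&=\zeta .
\end{aligned}$$

The matrix $Q$ is symmetric and does not depend on the constants $R$ and $R'$. Choosing first $\delta$ and then $\varepsilon>0$ small, we bring $Q$ as close as we wish to a direct sum $Q^*$ of $r$ copies of $H$ and an identity matrix. Since $\operatorname{cond}Q^*=\kappa_\alpha$, we can make $Q$ positive definite with $\operatorname{cond}Q<\kappa$.

For $z\in Z$, set

$$\pi=Re-\varepsilon^{-1}\mathcal V^Tz,\qquad\xi=\alpha\pi,\qquad\zeta=0.$$

Using $H_{11}+\alpha H_{12}=0$ and $\mathcal V+\alpha W=\mathcal U$, we find

$$F_\pi=0,\qquad F_z=(G-\mathcal U\mathcal V^T)z+c.$$

Since $Z$ is finite, we can choose $R$ so large that all entries of $\pi$ are positive for every $z\in Z$. We then choose $R'$ so large that all entries of $F_\xi$ are negative at these points. The last $r$ contacts are now slipping, and the first $k$ are in the same states as for $z$. This gives $(2d)^k$ strict solutions.

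To check regularity, let $(\dot z,\dot\pi,\dot\xi,\dot\zeta)$ lie in the kernel of the Jacobian at one of them. For $d=3$, the determinant equations at the last $r$ contacts read $\zeta_j(\xi_j-(F_\xi)_j)=0$. The second factor is positive, so $\dot\zeta=0$. The equations $\|t_i\|^2=\alpha^2p_i^2$ at these contacts give $\dot\xi=\alpha\dot\pi$, and $F_\pi=0$ then gives $\varepsilon\dot\pi=-\mathcal V^T\dot z$. The variation of $F_z$ is therefore $(G-\mathcal U\mathcal V^T)\dot z$. Regularity of $z$ forces $\dot z=0$, and then $\dot\pi=\dot\xi=0$.

(ii) Fix the states of all contacts, and suppose that $j$ of them are slipping. The corresponding system has $2j$ equations of degree at most two, and its other equations are affine. By Theorem 1.3, it accounts for at most $4^j$ regular solutions. The total is at most

$$\sum_{j=0}^N\binom Nj2^{N-j}4^j=6^N.\qquad\square$$

**Remark 2.3** For $d=2$, the count in (i) is within two of the best possible among symmetric matrices near $Q^*$. Indeed, the solutions with $x_N=0$ are governed by a principal submatrix of $Q$, and those with $y_N=0$ by a Schur complement. Both matrices are symmetric and close to the identity, so Lemma 1.2 allows at most one solution of each kind. Every other solution lies in one of the $4^{N-1}$ convex sets $X_\omega\cup X_{\bar\omega}$ with $\omega_N=+$. Hence there are at most $4^{N-1}+2$ isolated solutions.

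**Remark 2.4** Our results concern the algebraic model (1.2) with general matrices, and the loads in the constructions have entries of very different sizes. We do not claim that these matrices arise from a finite element discretization of a homogeneous elastic body.

Our last example explains why Theorem 2.2(i) counts patterns and why Theorem 2.3 counts only isolated solutions.

**Example 2.1** Let $d=2$ and $N=1$, and let $H$ be given by (2.7). Let $\varphi:\mathbb R\to\mathbb R$ have a Lipschitz constant smaller than the least eigenvalue of $H$. Then

$$F(p,t)=H\begin{pmatrix}p\\t\end{pmatrix}+\begin{pmatrix}\varphi(p)\\-\sqrt{1+\alpha^2}\end{pmatrix}$$

is Lipschitz and strongly monotone. On the line $t=\alpha p$ we have $g=\varphi(p)$ and $s=\sqrt{1+\alpha^2}\,(p-1)$. So each zero $p\in(0,1)$ of $\varphi$ gives a strict solution $(p,\alpha p)$, and by (1.3) all nearby solutions are of this form.

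For $\varphi=0$ we obtain an affine problem with a segment of solutions. If $\varphi$ has infinitely many isolated zeros in $(0,1)$, we obtain infinitely many isolated solutions. Thus the assumptions of Theorem 1.1 alone give no bound on the number of isolated solutions, even for one contact.
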